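\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Timely Cloud Computing with $k$ Cutoffs:\\ The Worst-Case Age Gap Is $\Theta(1/k^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler uploads measurements to a server whose service times are independent with a known common distribution. At no cost, it may wait before an upload and may preempt an upload that runs past a {\it cutoff} time. The objective is the long term average age-of-information (AoI). Arafa, Yates and Poor found the best policy that uses a single cutoff. Here, policies that use $k$ distinct cutoffs are compared with the optimum over all causal policies. For every service time distribution whose optimal AoI is positive, $k$ cutoffs are shown to come within a factor $1+C/k^2$ of that optimum, where $C$ is an absolute constant. No density or moment condition is needed. The exponent is exact: for every exponential distribution with a positive shift, any policy with $k$ cutoffs loses at least a shift-dependent constant times $1/k^2$. It is also shown that a stationary deterministic optimal policy exists whenever service times are bounded away from zero, and an explicit necessary and sufficient condition is given for a single cutoff to be optimal.
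\end{abstract}

\section{Introduction}

We study how elaborate a preemption rule must be in order to keep a monitor fresh. Measurements are processed by a cloud server, and the scheduler may abandon a slow computation and start over with a new measurement. Freshness is measured by the {\it age-of-information} (AoI) \cite{kaul}. The simplest rule uses one timeout, or {\it cutoff}, for all uploads. A general rule may use a different cutoff at every value of the AoI. We ask how quickly the gap between the two closes as more cutoffs are allowed.

Without preemption, the optimal policy waits until the AoI reaches a threshold \cite{sun}. Arafa, Yates and Poor \cite{ayp} introduced the model used here and proved that threshold waiting is optimal among stationary deterministic policies with a fixed cutoff. They left the unrestricted problem open. A fixed cutoff is known to be optimal for two other objectives, the mean completion time \cite{luby} and the average peak AoI \cite{champati}. For the average AoI in slotted time, Banerjee and Ulukus \cite{banerjee} prove that the value function is concave in the AoI and that waiting is unnecessary, and they give conditions under which always-preempt and double-threshold policies are optimal. Threshold preemption under random arrivals is analyzed in \cite{liyanaarachchi,akar}.

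The closest work is that of Li, \.Ince and Uysal \cite{li1,li2}. They derive optimality equations for joint sampling and preemption when the service time has a density and a finite mean. Unlike us, they allow action costs and nonlinear age penalties. Their optimality theorem \cite[Th.~2]{li2} assumes that the equations have a solution and that the infima in them are attained. Under such assumptions they prove that a constant cutoff is optimal for exponential service times. For other distributions they compare constant and AoI-dependent cutoffs numerically, and they raise the question of when a constant timeout is justified.

Our main result is that, for every service time distribution with positive optimal AoI, $k$ cutoffs bring the average AoI within a factor $1+C/k^2$ of the optimum over all randomized, history-dependent policies (Theorem~\ref{thm_upper}). The constant $C$ does not depend on the distribution. A matching lower bound holds for the shifted exponential distributions studied in \cite{ayp} (Theorem~\ref{thm_lower}). For these, the optimal cutoff is strictly increasing and asymptotically linear in the AoI, and no finite number of cutoffs is optimal. On the way, we prove that a stationary deterministic optimal policy exists whenever service times are bounded away from zero (Theorem~\ref{thm_exist}). We also determine exactly when the policy of \cite{ayp} is optimal among all policies (Theorem~\ref{thm_single}), which answers the question above for the average AoI without action costs.

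\section{System Model and Problem Formulation}

Service times are independent copies of a random variable $X\in[0,\infty)$ with distribution function $F$. Let $S=1-F$, and let $c$ be the largest constant with $X\geq c$ a.s.

The system evolves in {\it steps}. A step begins with an idle server and some AoI $a$. The scheduler chooses an {\it upload age} $z\geq a$ and a cutoff $\gamma\in(0,\infty]$. It waits for $z-a$ time units and then uploads a fresh measurement. If $X\leq\gamma$, an update is delivered and the step ends with AoI $X$. Otherwise the upload is preempted and the step ends with AoI $z+\gamma$. The choices may be randomized and may depend on the entire past. A policy is {\it stationary deterministic} if $z$ is a function of $a$ and $\gamma$ is a function of $z$.

The $i$th {\it epoch} runs from the $(i-1)$th update to the $i$th. It has length $L_i$ and starts with AoI $Y_{i-1}$, where $Y_0$ is given. The area under the AoI curve during it is $Q_i=Y_{i-1}L_i+L_i^2/2$. We consider {\it admissible} policies, under which every epoch has finitely many steps a.s.\ and $\E[Q_i]<\infty$. In particular, $\gamma=\infty$ is available only if $\E[X^2]<\infty$. With $\mathcal Q_n=\sum_{i\leq n}\E[Q_i]$ and $\mathcal L_n=\sum_{i\leq n}\E[L_i]$, the problem is
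\begin{align} \label{opt}
\lambda^*=\inf_\pi\lambda(\pi),\qquad \lambda(\pi)=\limsup_{n\to\infty}\frac{\mathcal Q_n}{\mathcal L_n}.
\end{align}
Unlike \cite{ayp}, we permit waiting after a preemption, and we permit cutoffs below $c$, which act as pauses. Theorem~\ref{thm_exist} shows that this does not change $\lambda^*$.

A {\it $k$-cutoff policy} takes all its cutoffs from a fixed set of at most $k$ values and is otherwise unrestricted. Let $\lambda_k$ be the infimum of $\lambda(\pi)$ over such policies.

With $M=\min\{X,\gamma\}$, define
\begin{align}
I(\gamma)&=\E[M]=\int_0^\gamma S(t)dt, \\
J(\gamma)&=\tfrac12\E[M^2]=\int_0^\gamma tS(t)dt, \\
m(\gamma)&=\frac{I(\gamma)}{F(\gamma)},\qquad \mu=\inf_{0<\gamma<\infty}m(\gamma).
\end{align}
Here $m(\gamma)$ is the mean busy period under the constant cutoff $\gamma$, denoted $\E[T]$ in \cite{ayp}. If $\mu=0$, one cutoff already makes the AoI arbitrarily small (see (\ref{eq_zw}) and Lemma~\ref{lem_ref}), so $\lambda^*=0$. {\it We assume $\mu>0$ throughout.} Then $X>0$ a.s. Summing $I\geq\mu F$ over the uploads of an epoch gives $\E[L_i]\geq\mu$, and so $\mathcal L_n\geq\mu n$.

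\section{Optimal Stationary Policies}

We use the relative value method of average cost dynamic programming \cite{puterman}, as do \cite{li1,li2}. Given $\lambda>0$ and a Lipschitz function $V\geq0$ on $[0,\infty)$ with $V(0)=0$, let
\begin{align}
\Psi(a)={}&V(a)+\tfrac12a^2-\lambda a, \\
\Phi(a,\gamma)={}&(a-\lambda)I(\gamma)+J(\gamma)+\E[V(X);X\leq\gamma] \nonumber\\
&+S(\gamma)V(a+\gamma)-V(a), \label{eq_phi}
\end{align}
where the term with $S(\gamma)$ is zero for $\gamma=\infty$. Put $\Delta_a(t)=V(a+t)-V(t)$. Adding and subtracting $\E[V(a+M)]$ gives
\begin{align} \label{eq_phi2}
\Phi(a,\gamma)=\int_0^\gamma\!\Psi'(a+t)S(t)dt-\int_{(0,\gamma]}\!\Delta_a(t)dF(t).
\end{align}
Primes denote right derivatives. The {\it loss} of a step $(a,z,\gamma)$ is
\begin{align*}
\Psi(z)-\Psi(a)+\Phi(z,\gamma).
\end{align*}
Let $R_n$ be the expected total loss in the first $n$ epochs. The following lemma is proved in Appendix~\ref{app_account}.

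\begin{lemma} \label{lem_account}
(a) Every admissible policy satisfies
\begin{align} \label{eq_account}
R_n=\mathcal Q_n-\lambda\mathcal L_n+\E[V(Y_n)]-V(Y_0).
\end{align}
(b) If its losses after the first epoch are nonnegative, then $\lambda(\pi)\geq\lambda$.

(c) Let $0\leq\delta<1$. If the cutoffs of a policy are bounded away from $0$ and each step has loss at most $\delta(1+z)I(\gamma)$, then the policy is admissible and $\lambda(\pi)\leq(\lambda+\delta)/(1-\delta)$.
\end{lemma}

Call $(\lambda,V)$ a {\it certificate} for a set $G$ of cutoffs if $V$ is concave, $V(0)=0$, $\mu\leq V'\leq\lambda$, $\Psi$ is nondecreasing, and $\Phi(a,\gamma)\geq0$ for all $a\geq0$ and $\gamma\in G$. Every certificate satisfies
\begin{align} \label{eq_semi}
0\leq\Psi'(x)\leq x,\quad \Psi'(y)-\Psi'(x)\leq y-x\quad(x\leq y).
\end{align}
The next lemma is proved in Appendix~\ref{app_finite}.

\begin{lemma} \label{lem_finite}
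Let $G$ be a finite nonempty set of finite cutoffs at which $F>0$. There is a certificate $(\lambda_G,V)$ for $G$ such that, for every $a\geq0$, some $z\geq a$ and $\gamma\in G$ satisfy
\begin{align} \label{eq_tight}
\Psi(z)=\Psi(a),\qquad \Phi(z,\gamma)=0.
\end{align}
Moreover, $\lambda_G$ is the minimum AoI over policies with cutoffs in $G$.
\end{lemma}

We now remove the restriction to $G$.

\begin{theorem} \label{thm_exist}
(a) We have $\inf_G\lambda_G=\lambda^*$, and there is a certificate $(\lambda^*,V)$ for the set of all cutoffs. In particular $\lambda^*\geq\mu$.

(b) $\lambda^*$ is also the infimum over stationary deterministic policies that use cutoffs in $[c,\infty]$ and never wait after a preemption.

(c) If $c>0$, one such policy attains $\lambda^*$, and none of its waits is longer than $c$.
\end{theorem}

\begin{Proof}
(a) Take increasing finite sets $G_n\subset(c,\infty)$ with dense union, and let $V_n$ be given by Lemma~\ref{lem_finite}. The values $\lambda_{G_n}$ decrease to some $\lambda\geq\lambda^*$. The $V_n$ are uniformly Lipschitz, so a subsequence converges locally uniformly to some $V$. Then $(\lambda,V)$ is a certificate for $\bigcup_nG_n$. The inequality $\Phi(a,\gamma)\geq0$ extends to all finite $\gamma\geq c$ by right continuity, and to $\gamma=\infty$, when available, by dominated convergence. For $\gamma<c$ we have $\Phi(a,\gamma)=\Psi(a+\gamma)-\Psi(a)\geq0$. Lemma~\ref{lem_account}(b) now gives $\lambda^*\geq\lambda$.

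(b) Fix $G$ and its certificate. Call $z$ {\it tight} if $\Phi(z,\gamma)=0$ for some $\gamma\in G$, and let $\gamma_z$ be the largest such cutoff. The tight ages form a closed set. Let $z(a)$ be the least tight age in $[a,\infty)$. By (\ref{eq_tight}), $\Psi$ is constant on $[a,z(a)]$. Upload at age $z(a)$, and at each tight age $x$ use the cutoff $z(x+\gamma_x)-x\geq\gamma_x$. By (\ref{eq_phi2}), this extension of $\gamma_x$ does not increase $\Phi$. Every preemption now occurs at a tight age, so no wait follows it. Lemma~\ref{lem_account}(c) bounds the AoI by $\lambda_G$.

(c) Fix $a$, and let $(z_n,\gamma_n)$ satisfy (\ref{eq_tight}) for $G_n$. Then $z_n\leq\max\{a,\lambda_{G_1}\}$, so along a further subsequence $(z_n,\gamma_n)\to(z,\gamma)$ with $\gamma\in[c,\infty]$ and $\Psi(z)=\Psi(a)$. Rewrite (\ref{eq_phi}) as
\begin{align*}
\Phi(z,\gamma)={}&(z-\lambda)I(\gamma)+J(\gamma)+\E[V(M)]\\
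&+S(\gamma)\Delta_z(\gamma)-V(z).
\end{align*}
Since $J\geq I^2/2$, the values $J(\gamma_n)$ are bounded. Hence $\gamma=\infty$ can occur only if $\E[X^2]<\infty$. The function $S$ is lower semicontinuous, its coefficient is nonnegative, and all other terms converge. Therefore $\Phi(z,\gamma)\leq0$, and (\ref{eq_tight}) holds for $(\lambda^*,V)$. The same argument shows that the zero set of $\Phi$ in $[0,\infty)\times[c,\infty]$ is closed.

Define $z(a)$ and $\gamma_z$ as in (b), with $[c,\infty]$ in place of $G$. This policy has zero loss, so it is optimal by Lemma~\ref{lem_account}(c). It does not wait after a preemption, since otherwise the extension in (b) would contradict the maximality of $\gamma_z$. Finally, a wait longer than $c$ would make $\Psi$ constant on some $[x,x+t]$ with $x>0$ and $t>c$. Then (\ref{eq_phi2}) would give $\Phi(x,t)\leq-\mu xF(t)<0$.
\end{Proof}

\section{Single-Cutoff Policies}

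Fix a cutoff $\gamma\leq\infty$ with $F(\gamma)>0$ and $J(\gamma)<\infty$. Let $\theta=\theta(\gamma)$ be the unique positive root of
\begin{align} \label{eq_theta}
\E\big[((M-\theta)^+)^2\big]=\theta^2.
\end{align}
It is nondecreasing in $\gamma$ and at most $\gamma/2$. Put $e(x)=\frac12((\theta-x)^+)^2$. Expanding $\E[(M-\theta)^2]$ turns (\ref{eq_theta}) into
\begin{align*}
J(\gamma)-\theta I(\gamma)=\E[e(X)].
\end{align*}
Let $\pi_\gamma$ be the policy that uploads at age $\max\{a,\theta\}$ with cutoff $\gamma$.

Take $\lambda=m(\gamma)+\theta$ and $V(x)=m(\gamma)x+e(0)-e(x)$. Then $\Psi'(x)=(x-\theta)^+$, and (\ref{eq_phi}) at a cutoff $t$ becomes
\begin{align}
\Phi_\gamma(a,t)={}&a\big(I(t)-m(\gamma)F(t)\big)+J(t)-\theta I(t)+e(a) \nonumber\\
&-\E[e(X);X\leq t]-S(t)e(a+t). \label{eq_phig}
\end{align}
In particular, $\Phi_\gamma(a,\gamma)=e(a)$. So every step with cutoff $\gamma$ has nonnegative loss, and every step of $\pi_\gamma$ has zero loss. By Lemma~\ref{lem_account}, $\pi_\gamma$ is the best policy with cutoff $\gamma$, and its AoI is $m(\gamma)+\theta$. This recovers the threshold $\lambda-\E[T]$ of \cite{ayp}. The choice $V(x)=m(\gamma)x$ similarly recovers the zero-wait AoI of \cite{ayp}, in the form
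\begin{align} \label{eq_zw}
m(\gamma)+J(\gamma)/I(\gamma).
\end{align}

We can now decide when $\pi_\gamma$ solves the unrestricted problem.

\begin{theorem} \label{thm_single}
The policy $\pi_\gamma$ is optimal for (\ref{opt}) if and only if

(i) $m(\gamma)=\mu$, and

(ii) $\Phi_\gamma(a,t)\geq0$ for $c\leq a\leq\max\{c,\theta\}$ and $0<t<\gamma$.

\noindent When $\theta\leq c$, and given (i), condition (ii) reads
\begin{align*}
c\big(I(t)-\mu F(t)\big)\geq\theta I(t)-J(t),\quad 0<t<\gamma.
\end{align*}
\end{theorem}

\begin{Proof}
Assume (i) and (ii). For $a\geq\theta$, (\ref{eq_phig}) is affine in $a$ with slope $I(t)-\mu F(t)\geq0$. Hence (ii) extends to all $a\geq c$. For $t\geq\gamma$,
\begin{align*}
\Phi_\gamma(a,t)=e(a)+a\big(I(t)-\mu F(t)\big)+\int_\gamma^t(s-\theta)S(s)ds,
\end{align*}
which is nonnegative. The AoI is at least $c$ after the first epoch, so Lemma~\ref{lem_account}(b) shows that $\pi_\gamma$ is optimal.

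Suppose (ii) fails at $(a,t)$. By continuity, $\Phi_\gamma(\cdot,t)\leq-\eta$ on $[a,a+\eta]$ for some $\eta>0$. Follow $\pi_\gamma$ with one exception: if an even-numbered epoch starts at an age $y\leq a+\eta$, make its first upload at age $\max\{y,a\}$ with cutoff $t$. This event has a fixed positive probability, since $a+\eta>c$. Any wait involved ends by age $\theta$ and has zero loss. Thus $\limsup R_n/n<0$, while $\mathcal L_n=O(n)$. By (\ref{eq_account}), the new policy is strictly better than $\pi_\gamma$.

Suppose (i) fails, so that $m(t)<m(\gamma)$ for some finite $t$. If $t<\gamma$, then $\theta(t)\leq\theta(\gamma)$ and $\pi_t$ is strictly better. If $t>\gamma$, then $F(\gamma)<1$, and $\Phi_\gamma(a,t)\leq-1$ for all $a\geq j\gamma$ once $j$ is large. In each epoch, use the cutoff $t$ once, after the $j$th preemption. Again $\limsup R_n/n<0$ and $\mathcal L_n=O(n)$.
\end{Proof}

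For example, if $F(c)>0$, then (ii) is automatic for $\gamma=c$. So $\pi_c$ is optimal exactly when $c$ minimizes $m$. For smooth distributions the conclusion is quite different.

\begin{corollary}
The policy $\pi_\gamma$ is not optimal if $c=0$. It is also not optimal if $F(\gamma)<1$ and $F$ is differentiable at $\gamma$.
\end{corollary}

\begin{Proof}
If $c=0$, take $a,t>0$ with $a+t<\theta$. Then (\ref{eq_phi2}) gives $\Phi_\gamma(a,t)<0$. In the second case, assume (i). The function $I-\mu F$ is differentiable at $\gamma$ and has its minimum value $0$ there. So, for $a=\max\{c,\theta\}$ and $h\downarrow0$,
\begin{align*}
\Phi_\gamma(a,\gamma-h)=-(\gamma-\theta)S(\gamma)h+o(h),
\end{align*}
and (ii) fails.
\end{Proof}

\section{$k$-Cutoff Policies}

We now come to the main result.

\begin{theorem} \label{thm_upper}
There is an absolute constant $C$ with the following property. For every service time distribution with $\mu>0$ and every $k\geq1$, some stationary deterministic $k$-cutoff policy $\pi$ that never waits satisfies
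\begin{align}
\lambda(\pi)\leq\left(1+\frac{C}{k^2}\right)\lambda^*.
\end{align}
\end{theorem}

One of the $k$ cutoffs may lie below $c$ and so act as a short pause.

The exponent comes from the classical fact that $n$ tangents approximate a concave function to within $O(1/n^2)$, see, e.g., \cite{rote}. Applied to $V$, this fact bounds the loss {\it per upload}. That is not enough, because an epoch may contain arbitrarily many short uploads. For those we prove a second monotonicity property, in the cutoff rather than in the age, which holds however irregular $F$ is.

We first need a cutoff that is safe at very large ages.

\begin{lemma} \label{lem_ref}
For any $m_1>\mu$ and $\eta>0$ there is a finite $\gamma^\circ$ with $m(\gamma^\circ)\leq m_1$ and $J(\gamma^\circ)\leq(m_1+\eta)I(\gamma^\circ)$.
\end{lemma}

\begin{Proof}
Decrease $\eta$ until the set $\{\gamma\geq\eta:I(\gamma)\leq m_1F(\gamma)\}$ contains a finite point. By right continuity it has a least element $\gamma^\circ$. For $\eta\leq t<\gamma^\circ$,
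\begin{align*}
I(\gamma^\circ)-I(t)\leq m_1\big(F(\gamma^\circ)-F(t)\big)\leq m_1S(t).
\end{align*}
Hence $J(\gamma^\circ)=\int_0^{\gamma^\circ}(I(\gamma^\circ)-I(t))dt\leq(\eta+m_1)I(\gamma^\circ)$.
\end{Proof}

We also use the following counting fact. Call a planar set {\it monotone} if $(x-x')(y-y')\leq0$ for any two of its points. If a rectangle is partitioned into an $n\times n$ grid, a monotone set meets fewer than $2n$ cells, because the cells $(i,j)$ that it meets have distinct values of $i-j$.

The rest of this section proves Theorem~\ref{thm_upper}.

\subsection{Normalization and Extreme Ages}

Rescale time so that $\mu=1$. Then $F\leq I$ and $I'\geq1-I$, so
\begin{align} \label{eq_I}
S(\gamma)\geq1-\gamma,\quad I(\gamma)\geq1-e^{-\gamma}\geq\tfrac12\min\{\gamma,1\}.
\end{align}
Fix $0<\epsilon\leq1/2$. By Lemma~\ref{lem_ref}, choose $\gamma^\circ$ with $m(\gamma^\circ)\leq1+\epsilon$ and $J(\gamma^\circ)\leq2I(\gamma^\circ)$. By (\ref{eq_zw}), this cutoff alone achieves AoI at most $7/2$, so $1\leq\lambda^*\leq7/2$. Choose a finite $G\ni\gamma^\circ$ with $\lambda=\lambda_G\leq\lambda^*+\epsilon$, and let $V$ be given by Lemma~\ref{lem_finite}. Then $1\leq V'\leq\lambda\leq4$.

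Call a cutoff $\gamma$ {\it good} at age $a$ if
\begin{align} \label{eq_good}
\Phi(a,\gamma)\leq1536\,\epsilon\,(1+a)I(\gamma).
\end{align}
We will find $O(\epsilon^{-1/2})$ cutoffs such that one of them is good at every age.

Since $V'\leq\lambda$, (\ref{eq_phi}) gives
\begin{align} \label{eq_crude}
\Phi(a,\gamma)\leq aI(\gamma)-F(\gamma)V(a)+J(\gamma).
\end{align}
As $V(a)\geq a$, we get $\Phi(a,\gamma^\circ)\leq(\epsilon a+2)I(\gamma^\circ)$. So $\gamma^\circ$ is good at all $a\geq1/\epsilon$. Combining (\ref{eq_crude}) with $\Phi(a,\gamma^\circ)\geq0$ also gives
\begin{align} \label{eq_Vub}
V(a)\leq(1+\epsilon)a+3.
\end{align}

If $\Psi'(a)\leq\epsilon$, then (\ref{eq_phi2}) and (\ref{eq_semi}) give $\Phi(a,\epsilon)\leq2\epsilon I(\epsilon)$, so the cutoff $\epsilon$ is good at $a$. This covers all $a\leq\epsilon$. It also covers every age that is not tight, since $\Psi'(a)=0$ there by (\ref{eq_tight}).

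The remaining ages are tight and lie in $(\epsilon,1/\epsilon)$. Each has a cutoff $\gamma_a\in G$ with $\Phi(a,\gamma_a)=0$. Group them into ranges $[\alpha,2\alpha)$, where $\alpha=2^i\epsilon<1/\epsilon$ and $i\geq0$. Fix one range, and put $\beta=\min\{\alpha,1\}/16$.

\subsection{Long Cutoffs}

Consider the tight ages $a\in[\alpha,2\alpha)$ with $\gamma_a\geq\beta$. By (\ref{eq_phi}), the function $b\mapsto V(b)+\Phi(b,\gamma_a)$ is concave. It dominates $V$ and equals $V$ at $a$. Its right derivative $\tau_a$ at $a$ is therefore a supergradient of $V$ at $a$. For two such ages $a$ and $b$,
\begin{align}
0\leq\Phi(b,\gamma_a)&\leq V(a)+\tau_a(b-a)-V(b) \nonumber\\
&\leq(\tau_a-\tau_b)(b-a). \label{eq_long}
\end{align}
So the points $(a,\tau_a)$ form a monotone set. Since $V'(a)\leq\tau_a\leq V(a)/a$, (\ref{eq_semi}) and (\ref{eq_Vub}) give
\begin{align*}
\max\{1,\lambda-2\alpha\}\leq\tau_a\leq\min\{\lambda,1+4/\alpha\}.
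\end{align*}
The points thus lie in a rectangle with sides $\alpha$ and $4\min\{\alpha,1/\alpha\}$. Use a grid of order
\begin{align} \label{eq_n1}
n_\alpha=\left\lceil\sqrt{\min\{\alpha,1/\alpha\}/\epsilon}\,\right\rceil,
\end{align}
and keep one cutoff $\gamma_a$ from each occupied cell. For any $b$ in that cell, (\ref{eq_long}) gives $\Phi(b,\gamma_a)\leq4\alpha\epsilon$. By (\ref{eq_I}), $(1+b)I(\gamma_a)\geq\alpha/32$. So $\gamma_a$ is good at $b$.

\subsection{Short Cutoffs}

Now consider the tight ages $a\in[\alpha,2\alpha)$ with $\gamma_a<\beta$. Define
\begin{align*}
B_a=\Delta_a(\gamma_a),\qquad r_a=\Psi'(a+\gamma_a)/B_a.
\end{align*}
In view of (\ref{eq_phi2}), $r_a$ is the completion rate at which prolonging the upload would break even. We have $\alpha\leq a\leq B_a\leq8\alpha$, and $0\leq r_a\leq2$ by (\ref{eq_semi}). Also, $\Delta_a$ is $3$-Lipschitz.

We first show that the rates $r_a$ are close to one another. The function $\Phi(\cdot,\gamma_a)$ is minimal at $a$, so its right derivative there is nonnegative:
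\begin{align*}
V'(a)\leq I(\gamma_a)+S(\gamma_a)V'(a+\gamma_a)\leq\gamma_a+V'(a+\gamma_a).
\end{align*}
This says that $\Psi'(a)\leq r_aB_a$. Let $g\geq\gamma_a$. By (\ref{eq_semi}), $\Psi'(a+t)\leq r_aB_a+g$ for $t\leq g$, and $\Psi'(a+t)\geq r_aB_a-g$ for $t\leq\gamma_a$. Moreover, $|\Delta_a(t)-B_a|\leq3g$ for $t\leq g$. Substituting in (\ref{eq_phi2}) and using $F\leq I$,
\begin{align}
\frac{\Phi(a,\gamma)}{I(\gamma)}&\leq B_a\Big(r_a-\frac1{m(\gamma)}\Big)+4g,\quad\gamma\leq g, \label{eq_s1}\\
0=\frac{\Phi(a,\gamma_a)}{I(\gamma_a)}&\geq B_a\Big(r_a-\frac1{m(\gamma_a)}\Big)-4g. \label{eq_s2}
\end{align}
Suppose $\gamma_a,\gamma_b\leq g$. Then (\ref{eq_s2}) gives $r_a\leq1/m(\gamma_a)+4g/\alpha$. Applying (\ref{eq_s1}) to $\Phi(b,\gamma_a)\geq0$ gives $r_b\geq1/m(\gamma_a)-4g/\alpha$. By symmetry,
\begin{align} \label{eq_range}
|r_a-r_b|\leq8g/\alpha.
\end{align}
Hence $r_b-1/m(\gamma_a)\leq12g/\alpha$, and (\ref{eq_s1}) yields $\Phi(b,\gamma_a)\leq100gI(\gamma_a)$. Taking $g=\epsilon$, a single cutoff is good at all the ages under consideration that have $\gamma_b\leq\epsilon$.

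Group the other ages by $g/2<\gamma_a\leq g$, where $g=2^j\epsilon<2\beta$ and $j\geq1$. Let $a$ and $b$ be in one group, with $\gamma_a<\gamma_b$. Write
\begin{align*}
d=\gamma_b-\gamma_a,\quad u=I(\gamma_b)-I(\gamma_a),\quad v=F(\gamma_b)-F(\gamma_a).
\end{align*}
By (\ref{eq_I}), $d\leq2u$. Since $\Phi(a,\gamma_a)=\Phi(b,\gamma_b)=0$, both $\Phi(a,\gamma_b)$ and $\Phi(b,\gamma_a)$ can be computed from the integrals in (\ref{eq_phi2}) over $(\gamma_a,\gamma_b]$ alone. Using (\ref{eq_semi}) and the Lipschitz bound on $\Delta$,
\begin{align}
0\leq\Phi(a,\gamma_b)&\leq B_a(r_au-v)+\tfrac12d^2+3dv, \label{eq_x1}\\
0\leq\Phi(b,\gamma_a)&\leq B_b(v-r_bu)+\tfrac12d^2+3dv. \label{eq_x2}
\end{align}
As $d\leq B_a/16$, (\ref{eq_x1}) implies $\frac{13}{16}v\leq2u+\frac1{16}u$. So $v\leq3u$, and $\frac12d^2+3dv\leq20u^2$. Divide (\ref{eq_x1}) by $B_a$ and (\ref{eq_x2}) by $B_b$, and add. The terms $\pm v$ cancel. With $\rho_a=r_a-40I(\gamma_a)/\alpha$, we obtain
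\begin{align} \label{eq_mono}
0\leq\frac{\Phi(a,\gamma_b)}{B_a}+\frac{\Phi(b,\gamma_a)}{B_b}\leq(\rho_a-\rho_b)u.
\end{align}
Thus the points $(I(\gamma_a),\rho_a)$ form a monotone set. By (\ref{eq_range}), they lie in a rectangle with sides $g$ and $48g/\alpha$. Use a grid of order
\begin{align} \label{eq_n2}
n_{\alpha,g}=\left\lceil\sqrt{g/((1+\alpha)\epsilon)}\,\right\rceil,
\end{align}
and keep one cutoff $\gamma_a$ from each occupied cell. Let $b$ be in that cell. If $\gamma_b=\gamma_a$, then $\Phi(b,\gamma_a)=0$. Otherwise (\ref{eq_mono}) gives, in either order of the two cutoffs,
\begin{align*}
\Phi(b,\gamma_a)\leq384g^2/n_{\alpha,g}^2\leq384\,\epsilon(1+\alpha)g.
\end{align*}
Since $I(\gamma_a)\geq g/4$, the cutoff $\gamma_a$ is good at $b$.

\subsection{Counting the Cutoffs}

There are $O(\log^2(1/\epsilon))$ groups in all. Apart from rounding, the sum of (\ref{eq_n2}) over $g<2\beta$ is $O(\sqrt{\min\{\alpha,1/\alpha\}/\epsilon})$, which is also the order of (\ref{eq_n1}). The sum of $\sqrt{\min\{\alpha,1/\alpha\}}$ over the ranges is bounded by two geometric series. So at most $C_1\epsilon^{-1/2}$ cutoffs were kept, with $C_1$ an absolute constant.

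Given $k$, put $\epsilon=(C_1/k)^2$ and $\delta=1536\epsilon$. Suppose that $\delta\leq1/2$. At each age, upload at once with the smallest kept cutoff that is good there. By Lemma~\ref{lem_account}(c) and $\lambda^*\geq1$,
\begin{align*}
\lambda(\pi)\leq\frac{\lambda^*+\epsilon+\delta}{1-\delta}\leq(1+6\delta)\lambda^*.
\end{align*}
If $\delta>1/2$, then $k$ is bounded by an absolute constant, and the single-cutoff bound $\frac72\lambda^*$ suffices. This proves Theorem~\ref{thm_upper}. \hfill$\blacksquare$

\section{Shifted Exponential Service Times}

The exponent in Theorem~\ref{thm_upper} cannot be improved, even for the main example of \cite{ayp}.

\begin{theorem} \label{thm_lower}
Let $X-c\sim\exp(1)$ with $c>0$.

(a) Under the optimal policy of Theorem~\ref{thm_exist}(c), the cutoff $\gamma_z$ is finite and strictly increasing over the upload ages $z>0$, and
\begin{align}
\gamma_z=cz+\lambda^*-1-c+o(1),\quad z\to\infty.
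\end{align}
(b) There is $\kappa_c>0$ such that $\lambda_k\geq(1+\kappa_c/k^2)\lambda^*$ for all $k\geq1$.
\end{theorem}

The proof is in Appendix~\ref{app_lower}. It shows that, within a suitable interval of ages, any one cutoff has loss below $\epsilon$ only on a set of diameter $O(\sqrt\epsilon)$, while the starting ages of epochs are spread over the whole interval. Together with Theorem~\ref{thm_upper}, this determines the order of the worst-case gap.

\begin{corollary}
Over all service time distributions with $\mu>0$,
\begin{align}
\sup_F\frac{\lambda_k}{\lambda^*}=1+\Theta\left(\frac1{k^2}\right).
\end{align}
\end{corollary}

\section{Conclusion}

For the average AoI with free preemption, the worst-case relative price of using only $k$ cutoffs is of order $1/k^2$, and shifted exponential service times already exhibit this order. The single-cutoff policy of \cite{ayp} is exactly optimal only under the explicit condition of Theorem~\ref{thm_single}. We have not optimized the constant in Theorem~\ref{thm_upper}, and the value given by the proof is large. The theorem counts distinct cutoffs; it does not bound the number of ages at which the policy switches between them. Action costs and nonlinear age penalties are not covered.

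\appendix

\subsection{Proof of Lemma~\ref{lem_account}} \label{app_account}

(a) For a step with area $q$, duration $l$, starting age $a$ and ending age $a'$, let $Z=q-\lambda l+V(a')-V(a)$. Given the past and the choice $(z,\gamma)$, the mean of $Z$ is the loss of the step. Over epoch $i$, the sum of $Z$ is $Q_i-\lambda L_i+V(Y_i)-V(Y_{i-1})$. The sum of $|Z|$ is at most $Q_i$ plus a constant times $L_i+Y_{i-1}$, which is integrable. Whether a step belongs to the first $n$ epochs is known when it starts. So (\ref{eq_account}) follows from Fubini's theorem.

(b) Since $Y_n\leq L_n$ and $Q_n\geq L_n^2/2$,
\begin{align} \label{eq_bdry}
\E[V(Y_n)]=O\big(\sqrt{\mathcal Q_n}\big).
\end{align}
Now $R_n\geq R_1$ and $\mathcal L_n\to\infty$, so (\ref{eq_account}) gives $\lambda(\pi)\geq\lambda$.

(c) Conditionally on the past, $(1+z)I(\gamma)\leq\E[l+q]$, and so
\begin{align*}
\E[(1-\delta)q-(\lambda+\delta)l+V(a')]\leq V(a).
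\end{align*}
The integrand is bounded below because $q\geq l^2/2$, so the inequality can be iterated. Let $Q$ and $L$ be the area and length of an epoch that starts at age $y$ and is stopped after at most $j$ steps. Then $\E[(1-\delta)Q-(\lambda+\delta)L]\leq V(y)$. Since $Q\geq L^2/2$, we get $\E[Q]=O(1+y)$ uniformly in $j$. Cutoffs are bounded away from $0$, so letting $j\to\infty$ shows that the policy is admissible. Finally, $R_n\leq\delta(\mathcal L_n+\mathcal Q_n)$, and (\ref{eq_account}) gives
\begin{align*}
(1-\delta)\mathcal Q_n\leq(\lambda+\delta)\mathcal L_n+V(Y_0).
\end{align*}

\subsection{Proof of Lemma~\ref{lem_finite}} \label{app_finite}

A {\it plan} is a deterministic sequence of waiting times and cutoffs in $G$, followed until the first update. It produces an epoch length $L$ and an ending age $Y\leq\bar g=\max G$. We consider plans with $\E[L^2]<\infty$. Each has $\E[L]\geq\mu$.

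Let $\mathcal K$ be the set of nondecreasing $K$-Lipschitz functions on $[0,\bar g]$ that vanish at $0$. It is convex, and compact in the uniform norm. For $W\in\mathcal K$ and $a\geq0$ define, with infima over plans,
\begin{align*}
\lambda_W&=\inf\frac{\E[L^2/2+W(Y)]}{\E[L]},\\
(TW)(a)&=\inf\E\big[(a-\lambda_W)L+L^2/2+W(Y)\big].
\end{align*}
As an infimum of affine functions with slopes at least $\mu$, $TW$ is concave with slopes at least $\mu$. Plans that approach $\lambda_W$ have $\E[L]\leq2\lambda_W+o(1)$. Hence $(TW)(0)=0$ and $(TW)(a)\leq2\lambda_Wa$. The plan that waits $\sqrt K$ and then repeats one cutoff shows that $\lambda_W=O(\sqrt K)$ uniformly on $\mathcal K$. For large $K$, the restriction of $TW$ to $[0,\bar g]$ therefore lies in $\mathcal K$.

This map is continuous. Indeed, $|\lambda_W-\lambda_{\tilde W}|\leq\|W-\tilde W\|_\infty/\mu$. Also, for $a\leq\bar g$, only plans with $\frac12(\E[L])^2-\lambda_W\E[L]\leq K\bar g+1$ matter in $TW$, and these have uniformly bounded $\E[L]$. Schauder's theorem gives a fixed point $W$. Put $V=TW$ on $[0,\infty)$ and $\lambda=\lambda_G=\lambda_W$.

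Separating the first step of a plan from the rest gives
\begin{align*}
\Psi(a)=\inf_{z\geq a}\min_{\gamma\in G}\big(\Psi(z)+\Phi(z,\gamma)\big).
\end{align*}
So $\Psi$ is nondecreasing, and the choice $z=a$ shows that $\Phi\geq0$ on $[0,\infty)\times G$. The infimum is attained because $\Psi(z)\to\infty$. This gives (\ref{eq_tight}).

To see that $V'\leq\lambda$, apply (\ref{eq_tight}) at $a=0$. If $z>0$, then $\Psi$ is constant near $0$. If $z=0$, then $\int_0^\gamma\Psi'(t)S(t)dt=0$ by (\ref{eq_phi2}), with the same conclusion. Hence $V'(0)=\lambda$, and concavity gives $V'\leq\lambda$. The last claim of the lemma follows from Lemma~\ref{lem_account}(b) and (c).

\subsection{Proof of Theorem~\ref{thm_lower}} \label{app_lower}

Here $m(\gamma)=1+c/F(\gamma)$ for $\gamma>c$, so $\mu=1+c$. Let $(\lambda,V)$, with $\lambda=\lambda^*$, be the certificate of Theorem~\ref{thm_exist}. For $\gamma\geq c$, (\ref{eq_phi2}) becomes
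\begin{align}
\Phi(a,\gamma)&=\Psi(a+c)-\Psi(a)+\int_c^\gamma D(a,t)S(t)dt, \label{eq_D}\\
D(a,t)&=\Psi'(a+t)-\Delta_a(t). \nonumber
\end{align}
From (\ref{eq_semi}) and $1+c\leq V'\leq\lambda$, for $a\leq b$ and $t\leq t'$,
\begin{align}
D(b,t)-D(a,t)&\leq-c(b-a), \label{D1}\\
D(a,t')-D(a,t)&\leq\lambda(t'-t), \label{D2}\\
D(a,t)&\geq t-\lambda(1+a). \label{D3}
\end{align}
Let $c<\gamma<\infty$ and $0<h\leq\gamma-c$. By (\ref{eq_D}) and (\ref{D2}),
\begin{align*}
0\leq\Phi(a,\gamma+h)&\leq\Phi(a,\gamma)+(\lambda h+D(a,\gamma))\int_\gamma^{\gamma+h}\!S,\\
0\leq\Phi(a,\gamma-h)&\leq\Phi(a,\gamma)+(\lambda h-D(a,\gamma))\int_{\gamma-h}^{\gamma}\!S.
\end{align*}
Consequently,
\begin{align} \label{D4}
|D(a,\gamma)|\leq\lambda h+\frac{\Phi(a,\gamma)}{hS(\gamma+h)}.
\end{align}

{\it Part (a).} Let $\Phi(z,\gamma_z)=0$ with $z>0$. By (\ref{D3}), $\Phi(z,\cdot)$ is eventually strictly increasing, so $\gamma_z<\infty$. If $\gamma_z=c$, then $\Psi$ is constant on $[z,z+c]$. Then $D(z,t)\leq t-c-\mu z$ by (\ref{eq_semi}), which makes $\Phi(z,\cdot)$ negative just after $c$. So $\gamma_z>c$, and (\ref{D4}) with $h\to0$ gives $D(z,\gamma_z)=0$.

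For upload ages $0<a<b$,
\begin{align*}
0\leq\Phi(a,\gamma_b)+\Phi(b,\gamma_a)=\int_{\gamma_a}^{\gamma_b}\big(D(a,t)-D(b,t)\big)S(t)dt.
\end{align*}
By (\ref{D1}), this forces $\gamma_a\leq\gamma_b$. Equality is excluded by (\ref{D1}) and $D(a,\gamma_a)=D(b,\gamma_b)=0$.

The function $H(x)=V(x)-\mu x$ is concave and nondecreasing. It is bounded, by (\ref{eq_crude}) with $\gamma=\infty$, which holds for any certificate. The equation $D(z,\gamma_z)=0$ reads
\begin{align*}
\gamma_z=cz+\lambda-\mu+H(z+\gamma_z)-H(\gamma_z)-H'(z+\gamma_z).
\end{align*}
Thus $\gamma_z\to\infty$ as $z\to\infty$, and the last three terms then sum to $o(1)$.

{\it Part (b).} All constants below depend only on $c$. Fix a $k$-cutoff policy $\pi$. We may assume $\lambda(\pi)<\lambda+1$. Uploads with cutoff at most $c$ fail a.s., so we count them as waiting time. All losses are nonnegative.

{\it Step 1: An interval on which waiting is costly.} Let
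\begin{align*}
y_0&=\max\{y\geq c:\Psi(y)=\Psi(c)\},\\
s&=\min\left\{\frac{c^2}4,\frac{c}{8(\lambda+1)}\right\},\qquad y_1=y_0+s.
\end{align*}
Then $\Psi'>0$ somewhere in $(y_0,y_1)$. By (\ref{eq_semi}), there are $\kappa>0$, $0<\ell\leq c$ and an interval $[x,x+3\ell]\subset(y_0,y_1)$ on which $\Psi'\geq\kappa$.

{\it Step 2: Each cutoff serves few ages.} For $\gamma\in(c,\infty]$, let
\begin{align*}
Z_\gamma=\{a\in[x,x+2\ell]:\Phi(a,\gamma)\leq\epsilon\}.
\end{align*}
For $a\in[x,x+2\ell]$ we have $\Phi(a,c)\geq\kappa\ell$. By (\ref{D3}), there is $\eta>0$ such that $\Phi(a,\gamma)\geq\kappa\ell/2$ for $c\leq\gamma\leq c+\eta$. Put $t_1=\lambda(1+y_1)+1$. Then $D(a,t)\geq1$ for $t\geq t_1$, so $\Phi(a,\gamma)\geq S(t_1+1)$ for $\gamma\geq t_1+1$. For small $\epsilon$, the set $Z_\gamma$ is therefore empty unless $c+\eta<\gamma<t_1+1$. In that case (\ref{D4}) with $h=\sqrt\epsilon$ gives $|D(a,\gamma)|=O(\sqrt\epsilon)$ on $Z_\gamma$. By (\ref{D1}), $Z_\gamma$ has diameter $O(\sqrt\epsilon)$, uniformly in $\gamma$.

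Let $U$ be the set of $y\in[x,x+\ell]$ at distance more than $\epsilon/\kappa$ from $Z_\gamma$ for every cutoff $\gamma$ of $\pi$. Take $\epsilon=\epsilon_1/k^2$, with $\epsilon_1\leq\min\{1,\kappa\ell\}$ a sufficiently small constant. Then $U$ has measure at least $\ell/2$. An epoch that starts in $U$ has loss at least $\epsilon$. Indeed, if its first wait is at least $\epsilon/\kappa$, that wait alone has loss at least $\epsilon$. Otherwise its first upload is made at an age in $[x,x+2\ell]\setminus Z_\gamma$, where $\gamma$ is the cutoff used.

{\it Step 3: Many epochs start in $U$.} By the Cauchy--Schwarz inequality, $\mathcal Q_n\geq\mathcal L_n^2/(2n)$. So $\mathcal L_n\leq2(\lambda+1)n$ for large $n$. From (\ref{eq_account}) and (\ref{eq_bdry}),
\begin{align} \label{eq_Rub}
\limsup_{n\to\infty}R_n/n\leq2(\lambda+1)\big(\lambda(\pi)-\lambda\big).
\end{align}
We bound the expected number of the first $n$ updates that come from cutoffs below $y_1$.

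If $y_0=c$, each such upload lasts at least $c$ and succeeds with probability at most $s$. The expected number is then at most $s\mathcal L_n/c\leq n/4$.

If $y_0>c$, then $\Psi'=0$ on $[c,y_0)$, so $\Psi'\leq c^2/2$ on $[c,y_0+2s]$ by (\ref{eq_semi}). For $t$ in this interval and $a\geq c$, (\ref{D1}) gives
\begin{align*}
D(a,t)\leq D(0,t)-ca=\Psi'(t)-ca\leq-c^2/2.
\end{align*}
Since $\Phi(a,y_0+2s)\geq0$, every such upload after the first epoch has loss at least $\kappa_1=\frac12c^2sS(y_0+2s)$. The expected number is then at most $1+R_n/\kappa_1$.

In both cases, for large $n$, the first $n$ epochs contain on average at least $3n/4-1-R_n/\kappa_1$ uploads with cutoff at least $y_1$. Given the past, each of these has its service time in $U$ with probability at least $\kappa_2=S(y_1)\ell/2$. It is then delivered, and the next epoch starts in $U$. Discarding the $n$th update,
\begin{align*}
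R_n\geq\epsilon\big(\kappa_2(3n/4-1-R_n/\kappa_1)-1\big).
\end{align*}
Therefore
\begin{align*}
\liminf_{n\to\infty}\frac{R_n}{n}\geq\frac{3\kappa_2}{4(1+\kappa_2/\kappa_1)}\cdot\frac{\epsilon_1}{k^2}.
\end{align*}
Comparing with (\ref{eq_Rub}) proves (b).

\end{document}
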